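\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}

\title{A Sharp Threshold for the Curse of Dimensionality in Neural Network Approximation of the General Stokes Equations on Nearly Round Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of a mesh grows exponentially with the dimension $d$, and the Deep Galerkin Method (DGM) has been proposed as a way to solve the general Stokes equations without one. In this article we ask how large the network has to be. We consider no-slip flow in uniformly smooth, uniformly star-shaped domains, which need not be convex. Errors are measured in mean square, and the domain and the force are assumed to be approximable in this sense by networks of polynomial size. The weights of a network are at most exponential in its size. First, we prove that a network of size $(d/(\beta\eps))^{C}$ approximates velocity and pressure with error $\eps$, where $\beta$ is the inf-sup constant. Then, we prove that a power of $1/\beta$ is necessary. If the defining function of the domain is within $\delta$ of that of the unit ball, the worst-case size for a small fixed error on the natural scale of the velocity lies between $(de^{\delta d})^{c}$ and $(de^{\delta d})^{C}$. Hence polynomial size suffices on this class if and only if $\delta=O(\log d/d)$, whereas it always suffices for the Poisson equation. Finally, we give nearly round examples in which the DGM with uniform sampling needs $e^{c\delta d}$ points, and an explicit family for which polynomial size suffices if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
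\end{abstract}

\begin{keyword}
general Stokes equations; Deep Galerkin Method; curse of dimensionality; inf-sup constant; neural network.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Stokes equations describe slow viscous flow. The general Stokes equations contain an additional term of order zero, and they arise at every step of an implicit time discretization. In two and three dimensions they are solved very well by finite element methods, whose stability is governed by the inf-sup constant $\beta$ of the divergence \cite{GR}. In dimension $d$, however, the number of cells in a mesh grows exponentially.

Deep learning methods replace the mesh by random points. The best known are the DGM of Sirignano and Spiliopoulos \cite{SS} and the physics-informed neural networks of Raissi \emph{et al.} \cite{RPK}. Li, Yue, Zhang and Duan \cite{LYZD} applied the DGM to the $d$-dimensional general Stokes equations. They gave convergence theorems for the objective function and for the network, and they put the method forward for high dimensions and arbitrary domains. Their theorems rest on universal approximation \cite{Hornik} and do not bound the size of the network. Later error estimates \cite{ZMM} and approximation rates \cite{HLT} concern a fixed dimension.

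Much more is known for scalar equations. Networks are said to overcome the curse of dimensionality if a size polynomial in $d$ and $1/\eps$ suffices for error $\eps$. Grohs \emph{et al.} \cite{GHJW} proved this for Black--Scholes equations. For the Poisson equation it was proved by Grohs and Herrmann \cite{GH} on convex domains, with a bound that involves the volume, and by Beznea \emph{et al.} \cite{BCLPZ} under a uniform exterior ball condition. Kleinberg and Kruse \cite{KK} treat drift and killing. These results use a probabilistic representation of the solution. The iterative construction of Marwah \emph{et al.} \cite{MLR} needs none, but it gives size $d^{O(\log(1/\eps))}$. For the Stokes equations with no-slip walls, we know of no published polynomial upper bound or exponential lower bound.

In this paper we prove bounds of both kinds. They hold for the \emph{admissible} problems of Definition \ref{def}: the domain is uniformly smooth and star-shaped, and the data can be approximated in mean square by networks of polynomial size. Networks may have any depth, and their weights are at most exponential in their size.
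\begin{enumerate}
\item Size $(d/(\beta\eps))^C$ suffices for velocity and pressure (Theorem \ref{upper}). Convexity is not needed.
\item On $\delta$-perturbations of the unit ball, size $e^{c\delta d}$ can be necessary, even for a linear force (Theorem \ref{lower}). No complexity hypothesis is used. The two bounds match up to the constant in the exponent, so the threshold for polynomial size is $\delta\asymp\log d/d$ (Corollary \ref{threshold}). Without the constraint $\dv u=0$, polynomial size suffices for the same data.
\item On such domains the DGM with uniform sampling may need $e^{c\delta d}$ points. Its objective function can be as small as $e^{-c\delta d}$ at a wrong velocity (Theorem \ref{samples}).
\item The domain in item 2 is found by counting. For an explicit family of nearly round domains, polynomial size suffices if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Theorem \ref{pspace}).
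\end{enumerate}
The upper bound asserts that a network exists. It does not assert that training finds it.

The upper bound rests on the following observation. If a strong, slowly varying friction is added to the equations, the pressure operator becomes the difference of two Markov generators of comparable size. Both the friction and the minus sign can then be removed by extrapolation, at polynomial cost. The closest result known to us is the equivalence of the pressure operator with a distance-weighted scalar operator, due to Xin \emph{et al.} \cite{XXG}, whose constants depend on $d$. We also use several classical devices: penalization of the wall \cite{ABF}, continuation of a Monte Carlo resolvent in a parameter \cite{SaSi}, thinning \cite{LS}, and freezing the random numbers to obtain a network \cite{GHJW,GH}.

The lower bounds come from concentration of volume. In high dimension, a very shallow groove in the wall can hold almost all the fluid. As in thin domain limits \cite{HR}, the flow then obeys a weighted equation in fewer variables. The groove can be exponentially long, and a single dam stops the flow in all of it.

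Section 2 fixes the problem and the networks. Section 3 proves the upper bound. Section 4 constructs the examples and proves the lower bounds. Section 5 closes with some open questions.

\section{Methodology}

Let $d\ge2$, and let $B_r\subset\R^d$ be the open ball of radius $r$ about the origin. We consider
\begin{equation}\label{stokes}
\alpha u-\nu\Delta u+\nabla p=f,\quad \dv u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with fixed $\alpha\ge0$ and $\nu>0$. After rescaling $u$ and $\alpha$ we take $\nu=1$. Functions on $\Omega$ are extended by zero, and we write
\[
(v,\phi)=\frac1{|\Omega|}\int_{\R^d}v\cdot\phi\,dx,\qquad \|v\|^2=(v,v),\qquad \|v\|_\Omega=\|v\one_\Omega\|,\qquad
\mathcal B(v,\phi)=\alpha(v,\phi)+(\nabla v,\nabla\phi).
\]
The solution $(u,p)\in H^1_0(\Omega)^d\times L^2_0(\Omega)$ satisfies $\mathcal B(u,\phi)-(p,\dv\phi)=(f,\phi)$ for all $\phi\in H_0^1(\Omega)^d$. The inf-sup constant is
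\[
\beta=\inf_{q\in L^2_0(\Omega)}\ \sup_{\phi\in H^1_0(\Omega)^d}\frac{(q,\dv\phi)}{\|q\|\,\|\nabla\phi\|}\in(0,1].
\]
With uniform sampling densities, the objective function of \cite{LYZD} is
\[
J(U,P)=\|\alpha U-\Delta U+\nabla P-f\|_\Omega^2+\|\dv U\|_\Omega^2+\frac1{|\partial\Omega|}\int_{\partial\Omega}|U|^2 .
\]
The DGM minimizes it by stochastic gradient descent, using independent uniform points of $\Omega$ and $\partial\Omega$.

A \emph{network} is a feedforward network with ReLU or $\tanh$ units and affine outputs. Its depth is arbitrary, and connections may skip layers. It has \emph{size} at most $M$ if it has at most $M$ units and weights, counting the $d$ inputs and the biases, and every weight has modulus at most $2^M$.

Fix a number $b$, larger than an absolute constant determined in Section 4.

\begin{defn}\label{def}
The problem \eqref{stokes} is \emph{admissible} if the following conditions hold.
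\begin{itemize}
\item[(A1)] $\Omega=\{x\in B_2:\rho(x)>0\}\subset B_1$, where on $B_2$, with the operator norm for matrices,
\[
|\nabla\rho|\le b,\qquad |D^2\rho|\le b,\qquad \operatorname{Lip}(D^2\rho)\le bd,\qquad 2\rho-x\cdot\nabla\rho\ge1 .
\]
\item[(A2)] $\|f\|\le b$ and $|f|\le d$.
\item[(A3)] Put $w=\rho\one_\Omega$. For every $\eps\in(0,1/2]$ there is a network $(\tilde w,\tilde f)$ of size at most $(d/\eps)^b$ with
\[
\int_{B_2}\big(|\tilde w-w|^2+|\tilde f-f|^2\big)\,dx\le\eps^2|\Omega| .
\]
\end{itemize}
For $0\le\delta\le1/2$, the problem is \emph{$\delta$-round} if in addition $1-\delta\le\rho+|x|^2\le1$. In that case $B_{1-\delta}\subset\Omega\subset B_1$.
\end{defn}

The positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and $b$ unless we say otherwise. The last inequality in (A1) gives $\frac{d}{ds}\big(s^{-2}\rho(sx)\big)\le-s^{-3}$, and therefore
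\begin{equation}\label{star}
\rho(sx)\ge s^2\rho(x)+\tfrac12(1-s^2),\qquad x\in B_2,\quad 0<s\le1 .
\end{equation}
Thus $\Omega$ is star-shaped and contains $B_{1/(2b)}$.

\begin{lemma}\label{basic}
Assume (A1).
\begin{itemize}
\item[(i)] $\|v\|\le(2/d)\|\nabla v\|$ for $v\in H^1_0(B_1)$.
\item[(ii)] For $0<\sigma\le1/d$ and $v\in H^1(\R^d)$,
\[
\|v/(w+\sigma)\|^2+d^2\|v\|^2\le C\big(\|\nabla v\|^2+\sigma^{-2}\|v\one_{\Omega^c}\|^2\big).
\]
\item[(iii)] If the problem is $\delta$-round, then $1/\beta\le Cde^{\delta d}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a bounded Lipschitz field $X$ we have $(v\dv X,v)\le2\|vX\|\|\nabla v\|$. Let $X_0=x/\max(1,|x|)$. Its divergence is $d$ in $B_1$ and is nonnegative outside. Taking $X=X_0$ gives (i) and the bound for $d^2\|v\|^2$. The field $X=X_0/(w+\sigma)$ has nonnegative divergence outside $\Omega$, and in $\Omega$
\[
\dv X=\frac{d(w+\sigma)-x\cdot\nabla\rho}{(w+\sigma)^2}\ge\frac1{(w+\sigma)^2}.
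\]
Hence $Y=\|v/(w+\sigma)\|$ satisfies $Y^2\le2Y\|\nabla v\|+\sigma^{-2}\|v\one_{\Omega^c}\|^2$, which proves (ii).

For (iii), let $\omega=\rho+|x|^2$ and $\Theta(x)=x/\sqrt{\omega}$. Since $\rho/|x|^2$ decreases strictly along rays, $\Theta$ maps $\Omega$ bijectively onto $B_1$. We have
\[
D\Theta=\omega^{-1/2}\Big(I-\frac{x\otimes\nabla\omega}{2\omega}\Big),\qquad
\mathsf J=\det D\Theta=\tfrac12\omega^{-1-d/2}(2\rho-x\cdot\nabla\rho)\in\big[\tfrac12,\,Ce^{\delta d}\big].
\]
The matrix $\mathsf J(D\Theta)^{-1}$ has norm at most $C\mathsf J$, and its partial derivatives have norm at most $Cd\mathsf J$.

Given $q\in L^2_0(\Omega)$, put $\hat q=(q/\mathsf J)\circ\Theta^{-1}\in L_0^2(B_1)$. The ball has inf-sup constant $d^{-1/2}$, see \cite[Section 3.1]{GGS}. So there is $\hat v\in H^1_0(B_1)^d$ with $\dv\hat v=\hat q$ and $\int|\nabla\hat v|^2\le d\int\hat q^2\le2d\int q^2$. The Piola transform $v=\mathsf J(D\Theta)^{-1}\hat v\circ\Theta$ has $\dv v=q$. By (i),
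\[
\int_\Omega|\nabla v|^2\le C\max\mathsf J\int_{B_1}\big(d^3|\hat v|^2+|\nabla\hat v|^2\big)\le Cd^2e^{\delta d}\int_\Omega q^2 .\qedhere
\]
\end{proof}

For an admissible problem it follows that $\|\nabla u\|\le2b/d$, $\|u\|\le4b/d^2$ and $\|p\|\le C/\beta$. Thus $d^2\|U-u\|_\Omega$ is the error on the natural scale of the velocity.

We shall pass between networks and Boolean circuits by the following standard facts.

\begin{lemma}\label{circuit}
\begin{itemize}
\item[(i)] On $B_2$, a network of size $M$ can be evaluated to $j$ binary digits by a circuit of size $(M+j)^C$. Up to uniform error $2^{-j}$, there are at most $2^{(M+j)^C}$ such networks.
\item[(ii)] Suppose a circuit of size $M$ reads the first $M$ digits of each coordinate of $x\in[-2,2]^d$ and returns fixed-point numbers. Then a network of size $(d+M+j)^C$ is within $2^{-j}$ of this function in $L^2([-2,2]^d)$.
\end{itemize}
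Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The output is $2^{M^C}$-Lipschitz in the input and the weights. Rounding to polynomially many digits proves (i). For (ii), one or two units with an exponentially large slope give an approximate step function with values in $[0,1]$. Such steps extract the digits of $x$ one after another, and they evaluate the gates. The error is exponentially small outside slabs of exponentially small total volume, and the outputs are bounded by $2^M$ everywhere.
\end{proof}

Since $|\Omega|\ge2^{-Cd^2}$, part (ii) also applies to our normalized norms.

\section{Convergence}

Throughout this section the problem is admissible. We first replace it by a problem on $\R^d$. We then write the solution of that problem as a combination of expectations, and turn the expectations into a network.

\subsection{Convergence of the penalized problem}

For $0<\tau\le1/(10d)$ put
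\[
\sigma=\tau^3,\qquad F=(\sigma^4+w^4)^{-1/2},\qquad V_0=\sigma^2F^2,\qquad V_1=d^2+F .
\]
Let $A=\alpha-\Delta+V_0-\sigma^{-1}\nabla\dv$ on $L^2(\R^d)^d$, with form domain $H^1(\R^d)^d$. Outside $\Omega$ we have $V_0=\sigma^{-2}$. Lemma \ref{basic}(ii) therefore gives
\begin{equation}\label{hardy}
V_0\le V_1\le C(V_0-\Delta)\le CA
\end{equation}
in the sense of quadratic forms. Define $u_\tau=A^{-1}f$ and $p_\tau=-\sigma^{-1}\dv u_\tau$.

\begin{lemma}\label{penalty}
$\displaystyle\|u_\tau-u\|+\min_{p_0\in\R}\|p_\tau-p-p_0\|_\Omega\le C\tau^{1/2}\beta^{-3/2}$.
\end{lemma}

\begin{proof}
Let $I(v)=\frac12\mathcal B(v,v)-(f,v)$ and $I_\tau(v)=\frac12(Av,v)-(f,v)$. For $v\in H^1_0(\Omega)^d$,
\begin{equation}\label{energy}
I(v)-I(u)=\tfrac12\mathcal B(v-u,v-u)+(p,\dv v).
\end{equation}
Put $s=1-4\tau$ and $v^s(x)=v(x/s)$. This dilation does not increase $\|v\|$, $\|\nabla v\|$ or $\|\dv v\|$. If $v$ is supported in $B_2$, then $\|v^s-v\|\le C\tau\|\nabla v\|$. By \eqref{star}, multiplication by $s$ maps $\{\rho\ge-\tau\}$ into $\{\rho\ge\tau\}$, where $V_0\le\tau^2$. Consequently
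\[
I(u^s)\le I_\tau(u^s)\le I(u)+C\tau .
\]

By \eqref{hardy} we have $(Au_\tau,u_\tau)\le C$, so $\|u_\tau\one_{\Omega^c}\|\le C\sigma$ and $\|\dv u_\tau\|\le C\sigma^{1/2}$. Let $\chi=\min(1,(1+\rho/\tau)_+)$ on $B_2$ and $\chi=0$ elsewhere. Then $\||u_\tau|\nabla\chi\|\le C\sigma/\tau$. The field $v=(\chi u_\tau)^s$ lies in $H^1_0(\Omega)^d$, and it satisfies $I(v)\le I_\tau(u_\tau)+C\tau$ and $\|\dv v\|\le C\tau$. Now \eqref{energy} gives
\[
I(u)\le I_\tau(u_\tau)+C\tau/\beta .
\]

Since $u_\tau$ minimizes $I_\tau$, the last two displays give $(A(u^s-u_\tau),u^s-u_\tau)\le C\tau/\beta$. Since $\dv u^s=0$, \eqref{energy} gives $\mathcal B(u^s-u,u^s-u)\le C\tau$. Hence
\[
\|u_\tau-u\|^2+\|\nabla(u_\tau-u)\|^2+(V_0u_\tau,u_\tau)\le C\tau/\beta .
\]
For $\phi\in H^1_0(\Omega)^d$, Lemma \ref{basic}(ii) then yields
\[
(p_\tau-p,\dv\phi)=\mathcal B(u_\tau-u,\phi)+(V_0u_\tau,\phi)\le C(\tau/\beta)^{1/2}\|\nabla\phi\|.
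\]
The definition of $\beta$ completes the proof.
\end{proof}

\subsection{Convergence of the extrapolation to Markov operators}

The next lemma is Lagrange extrapolation. It allows us to add a comparable positive term to an operator before inverting it.

\begin{lemma}\label{extra}
Let $X$ be a positive self-adjoint operator with bounded inverse. Let $Y$ be bounded and self-adjoint, with $0\le Y\le C_*X$. For $k\ge1$ and $0\le j\le k$ put $z_j=1+j/k$ and $c_j=\prod_{i\ne j}z_i/(z_i-z_j)$. Then $\sum_j|c_j|\le(4e)^k$ and
\[
\Big\|X^{1/2}\Big(X^{-1}-\sum_{j=0}^kc_j(X+z_jY)^{-1}\Big)X^{1/2}\Big\|\le\Big(\frac{2C_*}{1+2C_*}\Big)^{k}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $|c_j|\le(2k)^k/(j!\,(k-j)!)$. For the second, apply the partial fraction identity
\[
1-\sum_j\frac{c_j}{1+z_jt}=\prod_j\frac{z_jt}{1+z_jt}
\]
to $X^{-1/2}YX^{-1/2}$, whose spectrum lies in $[0,C_*]$.
\end{proof}

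We identify integral operators with their kernels. For a kernel $H$ write
\[
L_Hq(x)=\int H(x,y)\big(q(x)-q(y)\big)\,dy,\qquad
\mathcal E_H(q)=\frac1{2|\Omega|}\iint H(x,y)\big(q(x)-q(y)\big)^2dx\,dy .
\]
If $H$ is symmetric, then $(L_Hq,q)=\mathcal E_H(q)$. If also $H\ge0$, then $-L_H$ generates a Markov process. The following lemma is the main step of the upper bound. Its constants do not depend on $d$.

\begin{lemma}\label{markov}
Let $V\ge1$ be a function on $\R^d$ that is bounded together with its first and second derivatives. Suppose that
\begin{equation}\label{slow}
|\nabla V|^2\le V^3/100,\qquad|\Delta V|\le V^2/100 .
\end{equation}
Let $G=(V-\Delta)^{-1}$ and $S=-\dv G\nabla$. Define
\[
K=\tfrac12(VG+GV)+\tfrac12G(\Delta V)G-\sum_iG(\partial_iV)G(\partial_iV)G,\qquad
H=GV^2G+GV^{3/2}GV^{3/2}G .
\]
Then $S=L_K$ and $0\le L_H\le100\,S$.
\end{lemma}

\begin{proof}
We compute $\sum_i[\partial_i,[\partial_i,G]]$ in two ways. Expanding the commutators gives
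\[
\Delta G+G\Delta+2S=VG+GV-2+2S .
\]
Using $[\partial_i,G]=-G(\partial_iV)G$ twice gives $2\sum_iG(\partial_iV)G(\partial_iV)G-G(\Delta V)G$. Hence $S=1-K$.

The kernel of $G$ is symmetric and nonnegative, and $G$ inverts $V-\Delta$ on bounded functions. In particular $GV1=1$. Let $\phi=G1$. Differentiating $(V-\Delta)\phi=1$ gives $\nabla\phi=-G(\phi\nabla V)$ and $\Delta\phi=-G(\phi\Delta V+2\nabla V\cdot\nabla\phi)$. Therefore $K1=\frac12(V\phi+1-\Delta\phi)=1$, and so $S=L_K$.

Put $Q=GV$ and $T=V^{1/2}GV^{1/2}$. Then $H=QQ^*+QTQ^*$. By \eqref{slow},
\[
(V-\Delta)V^{-1}\ge\tfrac12,\qquad(V-\Delta)V^{-1/2}\ge\tfrac12V^{1/2}.
\]
Applying $G$, we find that all row and column integrals of $Q$ and $T$ are at most $2$. Moreover $\mathcal E_T\le\mathcal E_Q=\mathcal E_{Q^*}$, because $2\sqrt{V(x)V(y)}\le V(x)+V(y)$.

In $\mathcal E_H$, split $q(x)-q(y)$ into the increments over the two or three factors. Apply the Cauchy--Schwarz inequality and integrate out the remaining variables. This gives $\mathcal E_H\le(8+36)\mathcal E_Q$. Finally, \eqref{slow} gives the pointwise bound $|K-\frac12(Q+Q^*)|\le H/100$ for the kernels. Hence $\mathcal E_K\ge\frac12\mathcal E_Q\ge\mathcal E_H/100$.
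\end{proof}

\subsection{Convergence of networks of polynomial size}

\begin{thm}\label{upper}
For every admissible problem and every $\eps\in(0,1/2]$ there is a network $(U,P)$ of size at most $(d/(\beta\eps))^C$ such that
\[
\|U-u\|_\Omega+\|P-p\|_\Omega\le\eps .
\]
For the problem $\alpha u-\Delta u=f$, $u\in H^1_0(\Omega)^d$, with the same data, size $(d/\eps)^C$ suffices for $\|U-u\|_\Omega\le\eps$.
\end{thm}

\begin{proof}
Take $\tau=c\beta^3\eps^2/d$, so that the error in Lemma \ref{penalty} is at most $\eps/10$. It remains to approximate $(u_\tau,p_\tau)$, since the constant $p_0$ can be put into a bias.

\emph{Step 1: two extrapolations.} As a function of $\rho$, $F$ satisfies $|F'|\le CF^{3/2}$ and $|F''|\le CF^2$. Also $\sigma^2F\le1$ and $|\Delta\rho|\le bd\le bV_1^{1/2}$. Hence
\[
|\nabla V_i|\le CV_1^{3/2},\qquad|\Delta V_i|\le CV_1^2\qquad(i=0,1).
\]
So there is a constant $\kappa\ge1$, depending only on $b$, such that every potential
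\[
V=\alpha+V_0+z'\kappa V_1,\qquad 1\le z'\le2,
\]
satisfies \eqref{slow}. Fix $\Lambda=C\sigma^{-2}$ with $V\le\Lambda$. Then $\Lambda\le(d/(\beta\eps))^C$, and $D^2V$ is $\Lambda^C$-Lipschitz.

By \eqref{hardy}, Lemma \ref{extra} applies to $X=A$ and $Y=\kappa V_1$. Take $k$ of order $\log\Lambda$, and note that $\|\dv v\|\le\|A^{1/2}v\|$. Up to an error $\eps/10$, the pair $(u_\tau,p_\tau)$ is then a linear combination, with coefficients at most $\Lambda^C$, of the pairs
\[
u_V=(V-\Delta-\sigma^{-1}\nabla\dv)^{-1}f,\qquad p_V=-\sigma^{-1}\dv u_V .
\]
In the notation of Lemma \ref{markov},
\[
p_V=-(S+\sigma)^{-1}\dv Gf,\qquad u_V=Gf-G\nabla p_V .
\]
Apply Lemma \ref{extra} again, with $X=S+\sigma$, $Y=L_H$, and $k$ a larger multiple of $\log\Lambda$. The operators $G$, $G\nabla$ and $\dv G$ have norm at most $1$. So, with a further error $\eps/10$, we may replace each $(S+\sigma)^{-1}$ by a combination of the operators
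\[
(\sigma+L_{K+zH})^{-1},\qquad1\le z\le2 .
\]
The coefficients are again at most $\Lambda^C$.

\emph{Step 2: random walks.} The operator $R=\Lambda(\Lambda-\Delta)^{-1}$ is convolution with a probability density, namely a Gaussian whose variance is exponentially distributed. With $m=(\Lambda-V)/(\Lambda-1)\in[0,1]$ we have
\[
G=\sum_{l\ge0}\Lambda^{-1}(1-\Lambda^{-1})^l(Rm)^lR .
\]
Thus $Gq(x)=\mathbb E[\omega\,q(x')]$. Here $x'$ is the endpoint of a walk from $x$ with independent increments of law $R$ and a geometric number of steps of mean $\Lambda$. The weight $\omega\in[0,1]$ is the product of $m$ over the intermediate points. The kernel of $\partial_iR$ has $L^1$ norm $\sqrt\Lambda$. So $\partial_iG$ and $G\partial_i$ have the same representation, with a different law for the first or last increment and an extra factor $\pm\sqrt\Lambda$.

Run three walks for $G$ in succession from $x_0$. Call their endpoints $x_1,x_2,x_3$ and their weights $\omega_1,\omega_2,\omega_3$. Then $(K+zH)q(x_0)=\mathbb E\sum_{i=1}^3\Gamma_iq(x_i)$, where
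\begin{align*}
\Gamma_1&=\tfrac12\omega_1\big(V(x_0)+V(x_1)\big),\\
\Gamma_2&=\omega_1\omega_2\big(zV(x_1)^2+\tfrac12\Delta V(x_1)\big),\\
\Gamma_3&=\omega_1\omega_2\omega_3\big(zV(x_1)^{3/2}V(x_2)^{3/2}-\nabla V(x_1)\cdot\nabla V(x_2)\big).
\end{align*}
By \eqref{slow}, $0\le\Gamma_i\le3\Lambda^3$. Let $\Lambda'=9\Lambda^3$. Jump to $x_i$ with probability $\Gamma_i/\Lambda'$, and otherwise stay at $x_0$. This defines a Markov chain with the symmetric transition operator $\Pi=1-L_{K+zH}/\Lambda'$, and
\[
(\sigma+L_{K+zH})^{-1}=\frac1\sigma\sum_{l\ge0}\frac{\sigma}{\sigma+\Lambda'}\Big(\frac{\Lambda'}{\sigma+\Lambda'}\Big)^l\Pi^l .
\]
So this inverse is $1/\sigma$ times an expectation over the chain, stopped at a geometric time of mean $\Lambda'/\sigma$. No weight accumulates along the chain.

Compose these representations and form the combinations of Step 1. This gives an unbiased estimator of the approximation in Step 1, which is bounded by $\Lambda^C$ because $|f|\le d$. Averaging polynomially many independent copies reduces its standard deviation to $\eps/10$ at every starting point $x$. Fix $Z=\Lambda^C\ge100/\eps$ that bounds both the modulus of this average and the expected number of points at which it reads the data.

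\emph{Step 3: the network.} Let $x$ be uniform in $\Omega$. The convolutions and $\Pi$ preserve Lebesgue measure. Every point that is read is a state of the process plus independent increments. Hence the expected number of these points in a set $E$ is at most $Z|E|/|\Omega|$.

We modify the procedure in four ways.
\begin{itemize}
\item We stop and return zero after $Z^5$ points. This happens with probability at most $Z^{-4}$.
\item We compute $\nabla V$ and $\Delta V$ by central differences with step $h$.
\item In $B_{3/2}$ we replace $(w,f)$ by the network of (A3) with accuracy $h^4$. Outside $B_{3/2}$ the data are zero.
\item We round $x$, the random numbers and all operations to polynomially many digits, using Lemma \ref{circuit}(i), and we truncate the output at modulus $Z$.
\end{itemize}
Run both procedures with the same random numbers. The data error exceeds $h^3$ only on a set of measure at most $h^2|\Omega|$. The probability that the exact procedure or one of its difference stencils meets this set is at most $(2d+1)Zh^2$. Outside this event, the positions agree up to rounding for as long as the jump decisions agree, because the increments do not depend on the position. During that time all weights and jump probabilities are correct to within $Z^Ch$. Hence, except with probability $Z^{-4}+Z^Ch$, all decisions agree and the outputs differ by at most $Z^Ch$.

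Take $h$ to be a sufficiently high fixed power of $1/Z$. The root mean square difference between the two outputs is then at most $\eps/10$. Choose values of the random numbers for which the total squared error over $x$ is no larger than its expectation. What remains is a circuit of size $\Lambda^C$, and Lemma \ref{circuit}(ii) turns it into the required network.

For the problem without pressure, omit the divergence term from $A$. The proof of Lemma \ref{penalty} then gives the error $C\tau^{1/2}$, so we take $\tau=c\eps^2/d$. The first extrapolation reduces the problem to $Gf$, and Steps 2 and 3 apply.
\end{proof}

\section{Examples with exponential cost}

We now construct nearly round domains on which a power of $1/\beta$ is necessary. In this section $C_0$ denotes absolute constants, which may change from line to line. We fix a large absolute integer $r_0$ and a small absolute $\delta_0\le1/10$. We also fix a rational $\eta\in(0,1]$, which controls how far the domains are from being convex. The constants $c,C,C_1$ may depend on $\eta$.

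\subsection{The grooved ball}

Let $\delta\le\delta_0$, and let $n\ge1$ satisfy $C_1n\le\delta d$, where $C_1$ is large.

There are binary codes of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time \cite{Spielman}. Replace the two symbols by $\pm C_0/\sqrt k$, where $k$ is the block length. This gives a map $\mathsf c:\{0,1\}^n\to\R^k$ with $k\le C_0n$ and $|\mathsf c(a)|\le C_0$. The word $a$ can be recovered in polynomial time from any point within distance $5$ of $\mathsf c(a)$. In particular, distinct code points are at least $10$ apart.

Put $m=2k+2$, $N=d-m$ and $\ell^2=\delta/(6r_0^2)$. For large $C_1$,
\begin{equation}\label{sizes}
m\le d/r_0,\qquad N\ell^2\ge m,\qquad d\ge r_0^2(1+\alpha).
\end{equation}
Write
\[
x=(\ell y,z)\in\R^m\times\R^N,\qquad y=(r\cos\theta,\,r\sin\theta,\,s),\qquad s\in\R^{2k},\quad 0\le\theta<2\pi .
\]
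Let $\lambda(t)=6t^5-15t^4+10t^3$ on $[0,1]$, with $\lambda=0$ to the left and $\lambda=1$ to the right.

The domain is determined by a nonempty set $\mathcal X\subset\{0,1\}^n$, a permutation $a\mapsto a^+$ of $\mathcal X$, and a set $\mathcal D\subset\mathcal X$ of \emph{dams}. We call $a$ \emph{open} if its cycle contains no dam. Define
\[
\gamma_a(\theta)=\big(\mathsf c(a)+\lambda(\theta-4)(\mathsf c(a^+)-\mathsf c(a)),\ \ \mathsf c(a)+\lambda(\theta-1)(\mathsf c(a^+)-\mathsf c(a))\big)\in\R^{2k}.
\]
The first block equals $\mathsf c(a)$ for $\theta\le4$, and the second equals $\mathsf c(a^+)$ for $\theta\ge2$. Therefore the tubes
\[
T_a=\{y:t<4\},\qquad t=\big((r-r_0)^2+|s-\gamma_a(\theta)|^2\big)^{1/2},
\]
are disjoint. They lie in $\{|y|\le2r_0\}$, and after one turn $T_a$ continues smoothly into $T_{a^+}$. Put
\[
g(y)=\lambda(2-t)\big(1-\one_{\mathcal D}(a)\lambda(\theta-1)\lambda(5-\theta)\big)\quad\text{on }T_a,
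\]
and $g=0$ outside the tubes. At a dam, $g$ vanishes for $2\le\theta\le4$.

The function $\psi(\xi)=6+\int_0^\xi\lambda((t-5)/2)\,dt$ is convex. It equals $6$ for $\xi\le5$ and $\xi$ for $\xi\ge7$. We flatten the ball slightly and cut the grooves into the flat part, by setting
\begin{equation}\label{domain}
\varphi(y)=r_0^2\psi(|y|^2/r_0^2)-\eta g(y),\qquad\rho=1-|z|^2-\ell^2\varphi(y).
\end{equation}
The force in $\Omega$ is the rigid rotation
\begin{equation}\label{force}
f=\frac r{r_0}e_\theta=\sqrt{6/\delta}\,(-x_2,x_1,0,\dots,0).
\end{equation}

We check admissibility. The function $e=1-|x|^2-\rho=\ell^2(\varphi-|y|^2)$ satisfies $0\le e\le\delta$ and $|\nabla e|\le C_0\sqrt\delta$. Hence $2\rho-x\cdot\nabla\rho=2-2e+x\cdot\nabla e\ge1$ on $B_2$. Also $-C_0\eta\le-D^2\rho\le C_0$ and $\operatorname{Lip}(D^2\rho)\le C_0/\ell\le C_0\sqrt d$. So (A1) holds, the domain is $\delta$-round, and its principal curvatures lie in $[-C_0\eta,C_0]$. Condition (A2) follows from $|f|\le\sqrt d$ and Lemma \ref{volume} below.

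To evaluate $\rho$ at a point, we decode one block of $s$ and find the tube. So $\rho$ is computable in polynomial time whenever $\mathcal X$, $\mathcal D$, the permutation and its inverse are. By \eqref{star}, the layer $\{|\rho|\le\tau\}$ has volume at most $C_0d\tau|\Omega|$ for $\tau\le1/(10d)$. Lemma \ref{circuit}(ii) then gives (A3), even with size polynomial in $d$ and $\log(1/\eps)$.

The section of $\Omega$ over $y$ is an $N$-dimensional ball of radius $R(y)=(1-\ell^2\varphi)_+^{1/2}$. Let $\mu$ be the distribution of $y$ for a uniform point of $\Omega$. Its density is proportional to $R^N$.

\begin{lemma}\label{volume}
If $C_1$ is large, then $\displaystyle\int_{\{g=0\}}\big(1+|y|^2/r_0^2\big)\,d\mu\le r_0^{-4}4^{-n}$.
\end{lemma}

\begin{proof}
Let $R_0^2=1-\delta$. Where $g=1$ we have $(R/R_0)^N\ge(1+\eta\ell^2)^{N/2}\ge e^{\eta N\ell^2/4}$. This set contains the part $\{t\le1,\ \theta\le1\}$ of a tube, whose volume is at least $m^{-m/2}$.

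Where $g=0$ we have $\varphi\ge\max(|y|^2,6r_0^2)$. By \eqref{sizes},
\[
(R/R_0)^N\le\exp\big(-\tfrac12N\ell^2(|y|^2-6r_0^2)_+\big)\le e^{3m}\exp\big(-m|y|^2/(2r_0^2)\big).
\]
The integral of the right side against $1+|y|^2/r_0^2$ equals $2e^{3m}(2\pi r_0^2/m)^{m/2}$. So the quantity in the lemma is at most $(C_0r_0)^me^{-\eta N\ell^2/4}$. It remains to use $m\le C_0n$ and $N\ell^2\ge C_1n/(12r_0^2)$.
\end{proof}

Let $\Omega_a$ be the part of $\Omega$ over $T_a$. For $a\notin\mathcal D$, use the coordinates $(r,\theta,s-\gamma_a(\theta),z)$. In these coordinates the set $\Omega_a$, the volume element and $\rho$ do not depend on $a$. Call the common volume $v_*$. For a dam, $|\Omega_a|\le v_*$. The mean of $\rho^2$ over a section is $8R^4/((N+2)(N+4))$. Together with Lemma \ref{volume}, this gives
\begin{equation}\label{mass}
|\Omega|\le2|\mathcal X|v_*,\qquad\|w\|\le C_0/d,\qquad d^4\int_{\Omega_a}\Big(\frac{\rho}{2N}\Big)^2dx\ge v_*\quad(a\notin\mathcal D).
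\end{equation}

The next lemma says that the fluid circulates in the open grooves and is almost at rest in the others.

\begin{lemma}\label{profile}
Let $u^*=\rho\,e_\theta/(2N)$ on $\Omega_a$ for every open $a$, and $u^*=0$ elsewhere. If $r_0$ is large, then the solution of \eqref{stokes} with the data \eqref{domain}, \eqref{force} satisfies $d^2\|u-u^*\|\le1/100$.
\end{lemma}

\begin{proof}
We write down an approximate velocity and an approximate pressure. Let $\zeta=\lambda(3-t)$ on each tube. For open $a$ put
\[
\Psi=r_0^{-1}\zeta\,\big(re_\theta+\gamma_a'(\theta)\big)\quad\text{on }T_a,
\]
where $\gamma_a'$ occupies the $s$-components, and put $\Psi=0$ elsewhere. As a differential operator in $y$, this field is $r_0^{-1}\zeta(\partial_\theta+\gamma_a'\cdot\nabla_s)$. It is $C^1$ and divergence free. It annihilates $t$, and hence $\rho$. Therefore
\[
v=w\Psi/(2N)
\]
is a divergence-free element of $H^1_0(\Omega)^d$.

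If $a$ is not open, let $j(a)\in[1,2^n]$ be the least positive number of steps from a dam to $a$. Put
\[
q=r_0\ell\,\zeta\,\big[\theta+2\pi j(a)\big(1-\one_{\mathcal D}(a)\lambda(\theta-2)\big)\big]\quad\text{on }T_a,
\]
and $q=0$ elsewhere. This function is Lipschitz, since $j(a^+)=j(a)+1$ for $a\notin\mathcal D$ and $j(a^+)=1$ for $a\in\mathcal D$.

In $\Omega$, the field $E=f-\nabla q-\Psi$ depends only on $y$. Where $g>0$, it equals $-\gamma_a'/r_0$ in open tubes and $(r/r_0-r_0/r)e_\theta$ in the others. So $|E|\le C_0/r_0$ there. Where $g=0$ we have $|E|\le|y|/r_0+C_0r_02^n$. Lemma \ref{volume} gives $\|E\|_\Omega\le C_0/r_0$.

Let $\phi\in H^1_0(\Omega)^d$ be divergence free. Since $-\Delta\rho=2N+\Delta_y\varphi$, integration by parts gives
\[
\mathcal B(u-v,\phi)=(E,\phi)+\frac1{2N}\Big[\big((\nabla\rho\cdot\nabla)\Psi-(\Delta_y\varphi)\Psi-\alpha w\Psi,\ \phi\big)-(w\nabla\Psi,\nabla\phi)\Big].
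\]
Here $|\Psi|+|(\nabla\rho\cdot\nabla)\Psi|\le C_0$ and $|\Delta_y\varphi|\le C_0m$. The Frobenius norm of $\nabla\Psi$ is at most $C_0\sqrt m/\ell\le C_0\sqrt d$. By Lemma \ref{basic}(i), \eqref{mass} and \eqref{sizes},
\[
|\mathcal B(u-v,\phi)|\le\frac{C_0}d\Big(\frac1{r_0}+\frac md+\frac1{\sqrt d}+\frac\alpha{d^2}\Big)\|\nabla\phi\|\le\frac{C_0}{r_0d}\|\nabla\phi\| .
\]
Taking $\phi=u-v$ and using Lemma \ref{basic}(i) again, we obtain $d^2\|u-v\|\le C_0/r_0$.

Finally, $|\Psi-e_\theta|\le C_0/r_0$ on the part of the open tubes where $g>0$. Averaging $\rho^2$ over the sections and using Lemma \ref{volume}, we get $d^2\|v-u^*\|\le C_0/r_0$.
\end{proof}

\subsection{The size of the network}

\begin{thm}\label{lower}
Let $C/d\le\delta\le\delta_0$. There is a $\delta$-round admissible problem, with the linear force \eqref{force} and principal curvatures in $[-C_0\eta,C_0]$, such that every network $U$ with $d^2\|U-u\|_\Omega\le1/10$ has size at least $e^{c\delta d}$.
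\end{thm}

\begin{proof}
Let $j=\lfloor\delta d/(2C_1)\rfloor$ and $n=2j$. Take
\[
\mathcal X=\{0,1\}^j\times\mathbb Z/2^j\mathbb Z,\qquad(\omega,i)^+=(\omega,i+1).
\]
For $W\subset\{0,1\}^j$ let $\mathcal D=W\times\{0\}$. We attach the index $W$ to the resulting objects.

We first verify (A3). The data $(w_W,f_W)$ differ from $(w_\emptyset,f_\emptyset)$ only over the dams. That set has volume at most $2^jv_*\le2^{1-j}|\Omega_W|$, and the data are bounded by $2$ there. If $\eps^2\ge C_02^{-j}$, we use a network for $(w_\emptyset,f_\emptyset)$. Otherwise $2^j\le C_0\eps^{-2}$, and we store $W$ in a table. In both cases the size is polynomial in $d/\eps$, with an absolute exponent.

The set $\Omega'=\bigcup_{\omega}\bigcup_{i\ne0}\Omega_{(\omega,i)}$ does not depend on $W$. Put
\[
\|v\|_*^2=\frac{d^4}{2|\mathcal X|v_*}\int_{\Omega'}|v|^2dx .
\]
By \eqref{mass}, $\|v\|_*\le d^2\|v\|_{\Omega_W}$ for every $W$. By Hoeffding's inequality and a greedy choice, there are at least $\exp(2^j/8)$ sets $W$ whose pairwise symmetric differences have at least $2^j/4$ elements. For two of them, \eqref{mass} gives
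\[
\|u_W^*-u_{W'}^*\|_*^2\ge\frac{(2^j/4)(2^j-1)}{2\cdot4^j}\ge\frac1{16}.
\]

Suppose each of these problems has a network $U_W$ of size at most $M$ with the stated accuracy. Lemma \ref{profile} gives $\|U_W-u_W^*\|_*\le0.11$, so $\|U_W-U_{W'}\|_*\ge0.03$. Thus the networks are at uniform distance at least $0.03/d^2$ from one another. Lemma \ref{circuit}(i) and $M\ge d$ imply $M^{C_0}\ge2^j/8$, which proves the theorem.
\end{proof}

\begin{cor}\label{threshold}
Let $M(d,\delta,\eps)$ be the least size that suffices for $d^2\|U-u\|_\Omega\le\eps$ on every $\delta$-round admissible problem. For $d\ge2$, $0\le\delta\le1/2$ and $0<\eps\le1/10$,
\[
(de^{\delta d})^c\le M(d,\delta,\eps)\le(de^{\delta d}/\eps)^C .
\]
In particular, $M(d,\delta_d,\eps)$ is bounded by a polynomial in $d$ and $1/\eps$ if and only if $\delta_d=O(\log d/d)$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem \ref{upper} and Lemma \ref{basic}(iii). For the lower bound we always have $M\ge d$, which is enough when $\delta d$ is bounded. Otherwise we also apply Theorem \ref{lower}, with $\eta=1$ and with $\min(\delta,\delta_0)$ in place of $\delta$.
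\end{proof}

By Lemma \ref{basic}(iii), the problems of Theorem \ref{lower} need size at least $\beta^{-c}$. By Theorem \ref{upper}, the same data need only size $(d/\eps)^C$ when the pressure and the constraint are removed.

\subsection{The samples and the objective function}

\begin{thm}\label{samples}
Let $C/d\le\delta\le\delta_0$. There are two $\delta$-round admissible problems with the force \eqref{force}, on domains $\Omega^1\subset\Omega^0$, with the following properties.
\begin{itemize}
\item[(i)] Suppose a randomized method learns about the domain only through $M$ independent uniform points of $\Omega$ and $\partial\Omega$. If, on each of the two problems, its output satisfies $d^2\|U-u\|_\Omega\le1/10$ with probability at least $2/3$, then $M\ge e^{c\delta d}$.
\item[(ii)] On $\Omega^1$ there is a $\tanh$ network with $J(U,P)\le e^{-c\delta d}$ and $d^2\|U-u\|_{\Omega^1}\ge1/3$.
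\end{itemize}
\end{thm}

\begin{proof}
Let $n=\lfloor\delta d/C_1\rfloor$, $\mathcal X=\mathbb Z/2^n\mathbb Z$ and $a^+=a+1$. Let $\Omega^0$ have no dam, and let $(u^0,p^0)$ be its solution. Choose $a$ to minimize $\int_{\Omega^0_a}|\nabla u^0|^2$. Let $\Omega^1$ have the single dam $a$, and let $u^1$ be its velocity. Define $\|\cdot\|_*$ as before, with $\Omega'$ the part of the domains over the other tubes. Lemma \ref{profile} and \eqref{mass} give
\begin{equation}\label{apart}
\|u^0-u^1\|_*\ge\tfrac12-\tfrac2{100}.
\end{equation}

The two domains differ only over $T_a$. There each has volume at most $v_*$ and boundary area at most $C_0dv_*$. By the divergence theorem, $|\partial\Omega^i|\ge d|\Omega^i|\ge d(2^n-1)v_*$. So the laws of the $M$ points differ by at most $C_0M2^{-n}$ in total variation. By \eqref{apart}, no output is accurate for both problems. Hence $C_0M2^{-n}\ge1/3$, which proves (i).

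The pair $(u^0,p^0)$ solves both differential equations in $\Omega^1$. The trace of $u^0$ on $\partial\Omega^1$ vanishes except over $T_a$. There we integrate radially in $z$ from $\partial\Omega^1$ out to $\partial\Omega^0$. Since $|z|^{N-1}$ increases along the way,
\[
\int_{\partial\Omega^1}|u^0|^2\le C_0\int_{\Omega^0_a}|\nabla u^0|^2\le C2^{-n}|\Omega^0| .
\]
So $J(u^0,p^0)\le C2^{-n}$ on $\Omega^1$. For $\vartheta<1$, the pair $(u^0(\vartheta x),\vartheta p^0(\vartheta x))$ is smooth near $\overline{\Omega^0}$, by interior regularity and \eqref{star}. As $\vartheta\to1$, its velocity tends to $u^0$ in $H^1(\Omega^0)$ and its objective function tends to $J(u^0,p^0)$. Networks with $\tanh$ units are dense in $C^2$ on compact sets \cite[Theorem 3]{Hornik}. Together with \eqref{apart}, this proves (ii).
\end{proof}

Theorem \ref{samples} is compatible with convergence of the DGM in each fixed dimension. It shows that both the number of points and the accuracy required of the optimizer can be exponential in $\delta d$.

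\subsection{An explicit family}

The domain in Theorem \ref{lower} is simple in mean square, but the list of its dams is long. We now give domains with a short exact description. Recall that PSPACE is the class of languages decidable in polynomial space, and P/poly is the class of languages with circuits of polynomial size. The inclusion $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ is generally believed to be false \cite{AB}.

\begin{thm}\label{pspace}
Let $\kappa\in(0,1)$ be rational. There is a sequence of $d^{-\kappa}$-round admissible problems, one for each large $d$, with the force \eqref{force} and with $\rho$ computable in time polynomial in $d$ and the number of digits, for which the following are equivalent.
\begin{itemize}
\item[(a)] Networks of size polynomial in $d$ achieve $d^2\|U-u\|_\Omega\le1/100$.
\item[(b)] $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\item[(c)] Networks of size polynomial in $d$ and $\log(1/\eps)$ achieve $\|U-u\|_\Omega\le\eps$ for every $\eps\in(0,1/2]$.
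\end{itemize}
\end{thm}

\begin{proof}
\emph{A function that is hard on average.} This step is standard \cite{BFNW}. Let $\mathbb F$ be the smallest field of characteristic two with more than $4j$ elements. Let $\Phi:\mathbb F^j\to\mathbb F$ be the multilinear extension of a PSPACE-complete language on inputs of length $j$. For $\omega=(\xi,l)\in\mathbb F^j\times\mathbb F$ put $\mathcal L(\omega)=\operatorname{Tr}(l\Phi(\xi))\in\{0,1\}$. This function is computable in polynomial space.

If circuits of polynomial size compute $\mathcal L$ on $98\%$ of the inputs, then (b) holds. Indeed, for at least $92\%$ of the $\xi$ they err on less than a quarter of the $l$, and this determines $\Phi(\xi)$. Take a random line through a given Boolean point. With probability at least $2/3$, at most $24\%$ of the values at the other points of the line are wrong. Reed--Solomon decoding then recovers $\Phi$ on the line. Majority voting and fixing the random choices give exact circuits.

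\emph{The domain.} We use the tour of a configuration tree from \cite{LMT}. Take a deterministic polynomial space machine for $\mathcal L$, with read-only input. Form the undirected graph that joins each configuration to its successor. Its degree is bounded, and neighbors can be listed in polynomial time. The component of an initial configuration is a tree with exactly one halting configuration.

Send each directed edge $(\mathsf q,\mathsf q')$ to $(\mathsf q',\mathsf q'')$, where $\mathsf q''$ follows $\mathsf q$ in the cyclic lexicographic order of the neighbors of $\mathsf q'$. This is a permutation, and the directed edges of a tree form a single cycle. Let $\mathcal D$ consist of the edges that end in a rejecting configuration. Let $L=2^{\mathrm{poly}(j)}$ exceed the number of directed edges. After the first edge of the computation on $\omega$, insert $L$ new elements $(\omega,1),\dots,(\omega,L)$ into the cycle.

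This defines $\mathcal X\subset\{0,1\}^{n(j)}$, where $n(j)$ is an increasing polynomial. The sets $\mathcal X$ and $\mathcal D$, the permutation and its inverse are computable in polynomial time. The inserted elements make up at least half of $\mathcal X$, and $(\omega,i)$ is open exactly when $\mathcal L(\omega)=1$. In dimension $d$ we take $\delta=d^{-\kappa}$ and the largest $j$ with $C_1n(j)\le\delta d$. Every large $j$ occurs for some $d$ that is polynomial in $j$.

\emph{(a) implies (b).} Draw $x$ from the union of the sets $\Omega_{(\omega,i)}$, with density proportional to $\rho^2$. Then $\omega$ is uniform and is independent of $(i,r,\theta,s-\gamma_{(\omega,i)}(\theta),z)$. By Lemma \ref{profile}, $d^2\|U-u^*\|_\Omega\le1/50$. So \eqref{mass} gives
\[
\mathbb P\Big(|U-u^*|\ge\frac25\cdot\frac\rho{2N}\Big)\le\frac{25}4\cdot4\cdot\frac1{50^2}=\frac1{100},\qquad
\mathbb P(\rho<d^{-2})\le\frac1{4N^2}\le\frac1{100}.
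\]
Fix all coordinates except $\omega$ so that neither event occurs for at least $98\%$ of the $\omega$. A circuit can store these coordinates to polynomially many digits and compute $x$ from $\omega$. It then evaluates $U(x)\cdot e_\theta$ by Lemma \ref{circuit}(i) and compares the result with $\rho/(4N)$. This computes $\mathcal L$ on at least $98\%$ of the inputs.

\emph{(b) implies (c).} Consider the randomized procedure in the proof of Theorem \ref{upper}. It can now evaluate the data directly. By Lemma \ref{basic}(iii), $\log\Lambda$ is polynomial in $d$ and $\log(1/\eps)$. The procedure runs for an exponential time, but it stores only a few points, counters, and running sums and products, each with polynomially many digits. Its increments are built from explicit one-dimensional distributions. So it runs in polynomial space.

The expected output of such a machine can be computed to polynomially many digits in polynomial space. One squares its transition matrix recursively, as in the proof of Savitch's theorem \cite{AB}. By Jensen's inequality, the expected output approximates $u$ as accurately as the random output does in mean square. Under (b) it has circuits of polynomial size, as a function of the digits of $x$ and $\alpha$. Lemma \ref{circuit}(ii) gives (c).

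Finally, (c) implies (a) by taking $\eps=1/(100d^2)$.
\end{proof}

\section{Conclusions}

For admissible no-slip Stokes problems, networks of size polynomial in $d$, $1/\eps$ and $1/\beta$ approximate the velocity and the pressure, and a power of $1/\beta$ is necessary in the worst case. On the class of $\delta$-round admissible problems, networks therefore overcome the curse of dimensionality exactly when $\delta=O(\log d/d)$. The obstruction comes from incompressibility, since the Poisson equation with the same data always has networks of polynomial size.

Several questions remain open. Our exponents are far from optimal, and the best power of $1/\beta$ is unknown. We have not treated domains with corners, domains that are not star-shaped, or inhomogeneous boundary data such as those of the driven cavity. We also do not know whether stochastic gradient descent on $J$ can find networks of polynomial size when $1/\beta$ is polynomial in $d$.

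\end{document}
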